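# A Short Primal Convergence Proof for the Regularized Explicit Exchange Method for Semi-Infinite Conic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Okuno, Hayashi and Fukushima introduced a regularized explicit exchange method for minimizing a convex function subject to a compact family of affine conic constraints. The method uses feasibility tolerances $\gamma_k\to0$ and regularization parameters $\varepsilon_k\to0$. For a solvable problem with a Slater point, they proved that each inner loop is finite and each accumulation point is optimal. They also proved that the iterates are bounded if $\gamma_k=O(\varepsilon_k)$, and converge to the least-norm solution if $\gamma_k=o(\varepsilon_k)$. Their proof rests on a Karush-Kuhn-Tucker (KKT) theorem for semi-infinite conic programs.

We derive all of these conclusions, under the same assumptions, from two convex combinations: the midpoint of consecutive inner iterates, and a point between an outer iterate and the Slater point. The convergence argument uses no multipliers, dual cones or derivatives. An example shows that the boundedness assertion can fail without $\gamma_k=O(\varepsilon_k)$, and that $o$ cannot be replaced by $O$ in the least-norm assertion.

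## 1 Introduction

We consider the semi-infinite conic program (SICP)

$$
\begin{array}{ll}
\text{Minimize} & f(x)\\
\text{subject to} & g(x,t):=A(t)^\top x-b(t)\in C\quad\text{for all } t\in T.
\end{array}\tag{1.1}
$$

Here $f:\mathbb R^n\to\mathbb R$ is convex, and hence continuous. The index set $T\subset\mathbb R^\ell$ is nonempty and compact, and the maps $A:T\to\mathbb R^{n\times m}$ and $b:T\to\mathbb R^m$ are continuous. The set $C\subseteq\mathbb R^m$ is a closed convex cone with nonempty interior. We assume throughout that (1.1) has a solution.

The choice $C=\mathbb R_+$ gives an ordinary semi-infinite program. Exchange methods for such programs solve finite relaxations, adding violated constraints and discarding unneeded ones. Early analyses of discarding are due to Topkis [8] and to Blankenship and Falk [2]. More recently, Schmid and Poursanidis [7] treated strictly convex objectives on compact domains. Oustry and Cerulli [5] obtained rates, by duality, for strongly convex objectives on compact domains. Bigi and Tomassini [1] combined discarding with penalty and proximal terms to find stationary points of nonsmooth problems.

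In (1.1), the objective may be linear and the solution set may be unbounded. Okuno, Hayashi and Fukushima [4] handle this situation by adding a vanishing quadratic term to $f$. Their main convergence result is [4, Theorem 4.2], which is accompanied by finite termination of the inner loop [4, Proposition 4.1] and convergence to the least-norm solution [4, Theorem 4.3].

Their proof, the only one we know, has two parts. For boundedness of the iterates, they represent $C$ by a compact family of halfspaces, invoke the KKT theorem for scalar semi-infinite programs, deduce a conic KKT theorem, and estimate the iterates with the resulting multipliers. For finite termination, they first analyze an unregularized method, using subproblem multipliers and pairs of accumulation points.

The purpose of this paper is to replace each part by one convex combination.

- **Finite termination.** Evaluating the regularized objective at the midpoint of two consecutive inner iterates shows that every exchange increases it by at least a fixed positive amount.
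- **Boundedness.** The conic KKT theorem is needed in [4] only to show that a point violating the constraints by $\gamma$ undercuts the optimal value by at most a constant times $\gamma$. This follows directly by moving the point toward a Slater point.

Both devices are classical. The first belongs to the line of argument of [8], and a midpoint version appears in [7, Lemmas 3.3 and 3.4]. The second underlies Robinson's error bound [6] and is applied to tightened constraints in [7, Proposition 2.4]. We retain from [4], with proofs, the lower bound on the step length and the final passages to the limit, which are standard in Tikhonov regularization. Our contribution is to show that these elementary steps prove the whole theorem, with no semi-infinite optimality theory.

Section 2 states the algorithm and proves its convergence. Section 3 examines the conditions on the parameters through an example, and Section 4 contains closing remarks.

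We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $f^*$ for the optimal value of (1.1). The solution set is nonempty, closed and convex, so it has a unique element of least norm, which we denote by $x^*$. We repeatedly use the fact that $C$ is closed under nonnegative linear combinations.

## 2 Regularized exchange method and its convergence

### 2.1 Algorithm

For $\varepsilon>0$, put $f_\varepsilon(x):=f(x)+\frac{\varepsilon}{2}\|x\|^2$. For a finite, possibly empty, set $E\subseteq T$, consider

$$
\mathrm{CP}(\varepsilon,E)\qquad
\begin{array}{ll}
\text{Minimize} & f_\varepsilon(x)\\
\text{subject to} & g(x,t)\in C\quad\text{for all } t\in E.
\end{array}
$$

The objective is strongly convex, and the feasible region is closed, convex and contains $x^*$. Hence this problem has exactly one solution.

**Algorithm 1**

**Step 0.** Fix $e\in\operatorname{int}C$, a finite set $T^0\subseteq T$, and positive sequences $\{\gamma_k\}$ and $\{\varepsilon_k\}$ tending to zero. Put $k:=0$.

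**Step 1.** Compute $x^{k+1}$ and $T^{k+1}$ as follows.

- **Step 1-0.** Put $r:=0$ and $E^0:=T^k$. Let $v^0$ solve $\mathrm{CP}(\varepsilon_k,E^0)$.
- **Step 1-1.** If
$$g(v^r,t)+\gamma_ke\in C\quad\text{for all }t\in T,\tag{2.1}$$
put $x^{k+1}:=v^r$ and $T^{k+1}:=E^r$, and go to Step 2. Otherwise pick any $t_r\in T$ at which the inclusion fails, and put $\overline E^{r+1}:=E^r\cup\{t_r\}$.
- **Step 1-2.** Let $v^{r+1}$ solve $\mathrm{CP}(\varepsilon_k,\overline E^{r+1})$.
- **Step 1-3.** Pick any $E^{r+1}\subseteq\overline E^{r+1}$ such that $v^{r+1}$ also solves $\mathrm{CP}(\varepsilon_k,E^{r+1})$. Increase $r$ by one and go to Step 1-1.

**Step 2.** Increase $k$ by one and go to Step 1.

As in the analysis of [4], there is no outer stopping test. Step 1-3 can always be carried out, since $E^{r+1}=\overline E^{r+1}$ is allowed.

**Remark 2.1.** Algorithm 2 of [4] is a special case of Algorithm 1. There $f$ is differentiable, and Step 1-2 returns, along with $v:=v^{r+1}$, vectors $y_t$ for $t\in\overline E^{r+1}$ such that

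$$
\nabla f_{\varepsilon_k}(v)=\sum_tA(t)y_t,\qquad y_t^\top g(v,t)=0,\qquad y_t^\top z\ge0\quad(z\in C).\tag{2.2}
$$

The index $t$ is retained exactly when $y_t\ne0$. If $w$ satisfies the retained constraints, then

$$
f_{\varepsilon_k}(w)-f_{\varepsilon_k}(v)\ge\nabla f_{\varepsilon_k}(v)^\top(w-v)=\sum_{t:\,y_t\neq0}y_t^\top g(w,t)\ge0 .
$$

So this rule is an admissible choice in Step 1-3.

The subproblem has finitely many constraints, and the textbook multiplier rule [3, Section 8.3] provides vectors satisfying (2.2) whenever some point satisfies all of those constraints strictly. This fact, also presupposed in [4], serves only to make that particular rule executable. It is not used below.

### 2.2 Global convergence under the Slater condition

**Assumption A.** There is a point $\hat x\in\mathbb R^n$ with $g(\hat x,t)\in\operatorname{int}C$ for all $t\in T$.

Together with the convexity of $f$, this is Assumption B of [4]. The compact set $\{e\}\cup\{g(\hat x,t)\mid t\in T\}$ lies in $\operatorname{int}C$, so it stays in $C$ under all sufficiently small translations. Since $\|A(t)\|$ is bounded on $T$, we can therefore fix $\delta>0$ such that

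$$
e+A(t)^\top d\in C\quad\text{and}\quad g(\hat x,t)-\delta e\in C\qquad(t\in T,\ \|d\|\le\delta).\tag{2.3}
$$

Moreover, $x^*$ is feasible for every subproblem, so all inner iterates of the $k$-th outer iteration satisfy

$$
f_{\varepsilon_k}(v^r)\le f_{\varepsilon_k}(x^*).\tag{2.4}
$$

The first convex combination shows that the algorithm is well defined.

**Proposition 2.2.** *Under Assumption A, Step 1 ends after finitely many inner iterations for every $k$.*

*Proof.* Write $\varepsilon:=\varepsilon_k$ and $\gamma:=\gamma_k$. Consider one exchange, leading from $v:=v^r$ to $w:=v^{r+1}$. We have

$$
g(v,t_r)+\gamma e=g(w,t_r)+\gamma\Bigl(e+A(t_r)^\top\frac{v-w}{\gamma}\Bigr).
$$

The left side is not in $C$, whereas $g(w,t_r)\in C$. Hence the vector in parentheses is not in $C$, and (2.3) gives $\|v-w\|>\delta\gamma$.

The point $v$ solves $\mathrm{CP}(\varepsilon,E^r)$. The point $w$ is feasible for that problem, and therefore so is the midpoint $(v+w)/2$. By the convexity of $f$ and the parallelogram law,

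$$
f_\varepsilon(v)\le f_\varepsilon\Bigl(\frac{v+w}{2}\Bigr)\le\frac{f_\varepsilon(v)+f_\varepsilon(w)}{2}-\frac{\varepsilon}{8}\|v-w\|^2 .
$$

Thus every exchange increases $f_\varepsilon$ by more than $\varepsilon\delta^2\gamma^2/4$. By (2.4), this can happen only finitely often. □

The second convex combination gives the main theorem.

**Theorem 2.3.** *Under Assumption A, every sequence $\{x^k\}$ generated by Algorithm 1 has the following properties.*

i) *If $\gamma_k=O(\varepsilon_k)$, then $\{x^k\}$ is bounded.*

ii) *Every accumulation point of $\{x^k\}$ is a solution of (1.1).*

iii) *If $\gamma_k=o(\varepsilon_k)$, then $\{x^k\}$ converges to the least-norm solution $x^*$.*

*Proof.* Fix $k$ and put

$$
u:=\frac{\delta x^{k+1}+\gamma_k\hat x}{\delta+\gamma_k}.
$$

Since $g$ is affine in its first argument, (2.1) and (2.3) give

$$
(\delta+\gamma_k)\,g(u,t)=\delta\bigl(g(x^{k+1},t)+\gamma_ke\bigr)+\gamma_k\bigl(g(\hat x,t)-\delta e\bigr)\in C\qquad(t\in T).
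$$

So $u$ is feasible for (1.1), and by convexity

$$
(\delta+\gamma_k)f^*\le(\delta+\gamma_k)f(u)\le\delta f(x^{k+1})+\gamma_kf(\hat x).
$$

Put $K:=(f(\hat x)-f^*)/\delta$. Rearranging this inequality and (2.4), we obtain

$$
-K\gamma_k\;\le\;f(x^{k+1})-f^*\;\le\;\frac{\varepsilon_k}{2}\bigl(\|x^*\|^2-\|x^{k+1}\|^2\bigr).\tag{2.5}
$$

i) Comparing the two ends of (2.5) yields

$$
\|x^{k+1}\|^2\le\|x^*\|^2+2K\,\frac{\gamma_k}{\varepsilon_k},\tag{2.6}
$$

and the right side is bounded when $\gamma_k=O(\varepsilon_k)$.

ii) Let $x^{k+1}\to\bar x$ along a subsequence. Since $C$ is closed and $\gamma_k\to0$, (2.1) shows that $\bar x$ is feasible. Since $f$ is continuous and $\varepsilon_k\to0$, the second inequality in (2.5) shows that $f(\bar x)\le f^*$.

iii) By i), ii) and (2.6), the sequence is bounded and each of its accumulation points is a solution of norm at most $\|x^*\|$. The only such solution is $x^*$. □

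In view of Remark 2.1, Proposition 2.2 contains [4, Proposition 4.1], parts i) and ii) contain [4, Theorem 4.2], and part iii) contains [4, Theorem 4.3]. Parts i) and ii) also show that the distance from $x^k$ to the solution set tends to zero when $\gamma_k=O(\varepsilon_k)$.

## 3 An example

This section is not needed for the proof. It shows that the ratio $\gamma_k/\varepsilon_k$ in (2.6) reflects actual behavior of the method, even with the discarding rule of [4]. Take $C=\mathbb R_+$ and $e=1$, and consider

$$
\begin{array}{ll}
\text{Minimize} & x_1\\
\text{subject to} & x_1+tx_2\ge0\quad\text{for all } t\in[0,1].
\end{array}
$$

Assumption A holds with $\hat x=(1,0)$. The solution set is $\{0\}\times\mathbb R_+$, so $x^*=0$. For $\tau\in(0,1]$, define

$$
v(\varepsilon,\tau):=\frac{\tau}{\varepsilon(1+\tau^2)}\,(-\tau,1).
$$

Direct calculation gives

$$
g\bigl(v(\varepsilon,\tau),t\bigr)=\frac{\tau(t-\tau)}{\varepsilon(1+\tau^2)},\qquad
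\nabla f_\varepsilon\bigl(v(\varepsilon,\tau)\bigr)=\frac{(1,\tau)}{1+\tau^2}.\tag{3.1}
$$

Hence, if $\tau$ is the least element of a finite set $E\subseteq(0,1]$, then $v(\varepsilon,\tau)$ solves $\mathrm{CP}(\varepsilon,E)$, and $\tau$ is the only index with a nonzero multiplier.

Put $\tau_k:=\sqrt{\gamma_k\varepsilon_k}$, and suppose that $\tau_0<1$ and $\tau_{k+1}\le\tau_k/2$ for all $k$. By (3.1), the point $v(\varepsilon_k,\tau_k)$ passes the test (2.1). Starting from $T^0:=\{\tau_0\}$, we thus get $x^1=v(\varepsilon_0,\tau_0)$ and $T^1=\{\tau_0\}$.

Now let $k\ge1$ and $T^k=\{\tau_{k-1}\}$. Then $v^0=v(\varepsilon_k,\tau_{k-1})$, and

$$
g(v^0,\tau_k)=-\frac{\tau_{k-1}(\tau_{k-1}-\tau_k)}{\varepsilon_k(1+\tau_{k-1}^2)}<-\frac{\tau_k^2}{\varepsilon_k}=-\gamma_k .
$$

Step 1-1 may therefore select $\tau_k$, and the inner loop then ends with $T^{k+1}=\{\tau_k\}$. By induction, the method can generate

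$$
x^{k+1}=v(\varepsilon_k,\tau_k)=\frac{1}{1+\gamma_k\varepsilon_k}\Bigl(-\gamma_k,\ \sqrt{\gamma_k/\varepsilon_k}\Bigr)\qquad(k\ge0).
$$

For $\gamma_k=2^{-k-1}$ and $\varepsilon_k=4^{-k-1}$, this sequence is unbounded. So the hypothesis in Theorem 2.3 i) cannot be omitted.

For $\gamma_k=\varepsilon_k=2^{-k-1}$, it converges to the solution $(0,1)\ne x^*$. So $o$ cannot be replaced by $O$ in Theorem 2.3 iii).

## 4 Concluding remarks

For a solvable convex SICP with a Slater point, we have obtained the convergence theory of the regularized explicit exchange method from a midpoint inequality and the estimate (2.5). The argument applies to nondifferentiable convex objectives and to every discarding rule that preserves the current subproblem solution. Estimate (2.5) also shows that $f(x^k)\to f^*$ without any relation between $\gamma_k$ and $\varepsilon_k$.

As in [4], we have assumed that the subproblems are solved exactly. The conic KKT theorem of [4] and its results on the unregularized method are of independent interest, and are neither used nor reproved here.
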